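# Revisiting the internal selection adjustment criterion: A short proof without twin networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When a study sample is drawn selectively, a comparison of treated and untreated units can be biased even for the units in that sample. Rohde and Hazlett (2022) give a graphical criterion under which covariate adjustment removes this bias. Their theorem has three cases, according to whether selection is a mediator, a descendant of a mediator, or neither. We prove all three with one short argument. The background variables split into two groups that remain independent given the covariates and selection. One group then determines the treatment and the other the potential outcomes. The proof uses no counterfactual graph and does not assume the soundness of d-separation. It also covers several mediators at once and yields the companion result on generalization. A single explicit model establishes the theorem's non-ignorability claims.

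## 1 Introduction

Investigators often want the effect of a treatment $D$ on an outcome $Y$ among the units selected into their sample, indicated by $S=1$. Adjusting for covariates $Z$ recovers this effect if treatment is ignorable given $Z$ and $S=1$. The Internal Validity Results of Rohde and Hazlett (2022, Theorems B.1–B.3; hereafter RH) derive such ignorability statements from their internal selection adjustment criterion (ISAC).

Why is this harder than the back-door theorem? Both $Z$ and $S$ may be affected by treatment, so we must condition on their actual values while studying a counterfactual value of $Y$. Following Shpitser et al. (2010), RH place the actual and counterfactual worlds in a twin network. They map its open paths to routes in the original graph, shorten the routes to paths, and classify the results. Their proof takes twenty lemmas and contains four such path analyses.

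We work in the original graph and use three lemmas. The first splits the background variables into two conditionally independent groups. The second lists the background variables on which a potential outcome depends. The third shows that ISAC places those variables and the treatment on opposite sides of the split. The only probabilistic tool is an elementary property of conditional independence, proved in Section 3. The results are stated in Section 4 and proved in Appendix A.

## 2 Working example: Police stops

The idea can be seen in the example that RH adapt from Knox et al. (2020). Let $D$ be a civilian's perceived race, $S$ a police stop, $Y$ the use of force, and $X$ a common cause of stops and force. With independent background variables,

$$D=f_D(U_D),\quad X=f_X(U_X),\quad S=f_S(D,X,U_S),\quad Y=f_Y(D,S,X,U_Y).$$

Suppose that $X$ were recorded. Form the groups $(U_D,U_S)$ and $(U_X,U_Y)$, and condition first on $X$ and then on $S$. The value of $X$ depends only on the second group, so the groups stay independent. Once $X$ is known, $S$ depends only on the first group, so they stay independent again. Now $D$ is a function of the first group, while $Y_{d,S=1}=f_Y(d,1,X,U_Y)$ is a function of the second. Hence $Y_{d,S=1}\perp\!\!\!\perp D\mid X,S=1$.

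If $X$ is not recorded, $S$ draws on both groups and the argument fails, as does ISAC. We will show that a suitable split exists whenever ISAC holds.

## 3 Background

**Notation and structural causal models.** Let $G$ be the finite directed acyclic graph of a structural causal model. Its nodes include the set $U$ of *background variables*, which are parentless and mutually independent. Every other node is a measurable function of its parents. As in RH's proofs, bidirected edges are replaced by explicit common causes. The nodes $D,Y,S$ are distinct non-background nodes outside $Z$, and $p(S=1)>0$. The potential outcome $Y_t$ is the value of $Y$ when the equations for a set of nodes $T$ are replaced by constants $t$.

We write $\mathrm{an}(C)$ for a set $C$ together with all its ancestors. A *causal path* is a directed path. A *mediator* is a node other than $D$ and $Y$ on a causal path from $D$ to $Y$. Variables may be discrete or continuous, with sums read as integrals where needed. Adjustment formulas presuppose the usual positivity conditions.

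**Internal selection graphs.** RH's graph $G^+$ adds an undirected *bridge*, written here as $A\sim B$, between any two parents of a node in $\mathrm{an}(S)$. Background variables with only one child may be left undrawn. However, every parent of $D$ or of a descendant of $D$ is drawn, except possibly the background term $U_S$ of $S$.

Paths may use arrows and bridges, and do not repeat nodes. An interior node of a path is a *collider* if two arrowheads of the path meet there, and a *non-collider* otherwise. A path is *open given $Z$* if its non-colliders are outside $Z$ and its colliders are in $\mathrm{an}(Z)$.

**Conditional independence.** We use the following form of weak union (Dawid, 1979). For any measurable $h$,

$$A\perp\!\!\!\perp B\mid F\quad\Longrightarrow\quad A\perp\!\!\!\perp B\mid F,\,h(A,F).\tag{1}$$

Indeed, the premise says that conditional probabilities for $B$ given $(A,F)$ equal those given $F$. By iterated expectations, those given $(F,h(A,F))$ equal both, which is the conclusion.

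## 4 Proposal

### 4.1 One criterion for three cases

RH's cases differ in which variables are held fixed. We collect these variables in one set.

**Definition 1 (Intervention set).** An *intervention set* $T$ consists of $D$ and any number of mediators belonging to $\mathrm{an}(S)$. It must include $S$ if $S$ is a mediator.

**Definition 2 (ISAC).** The set $Z$ satisfies ISAC for $T$ if

1. no node other than $D$ on a causal path from $D$ to $Y$ belongs to $\mathrm{an}(Z)$; and
2. every path from $D$ to $Y$ in $G^+$ that avoids $S$ and is open given $Z$ ends in a causal path from a member of $T$ to $Y$.

For $T=\{D\}$ or $T=\{D,S\}$, condition 2 says that $Z$ blocks all non-causal paths that avoid $S$. For $T=\{D,M\}$, it exempts the paths along which $M$ is an ancestor of $Y$. These are the three instances of RH's Definition 2.

**Internal Validity Results (Rohde and Hazlett).** Suppose that $Z$ satisfies ISAC for the set $T$ indicated below.

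- *$S$ is neither a mediator nor a descendant of one, and $T=\{D\}$.*
  - (ignorability) $Y_d\perp\!\!\!\perp D\mid Z,S=1$.
  - (identification) $p(Y_d\mid S=1)=\sum_z p(Y\mid d,z,S=1)\,p(z\mid S=1)$.
- *$S$ is a mediator but not a descendant of another, and $T=\{D,S\}$.*
  - (ignorability) $Y_{d,S=1}\perp\!\!\!\perp D\mid Z,S=1$.
  - (identification) $p(Y_{d,S=1}\mid S=1)=\sum_z p(Y\mid d,z,S=1)\,p(z\mid S=1)$.
  - (non-ignorability) For no set $W$ of observed variables other than $D$ does the graph imply $Y_d\perp\!\!\!\perp D\mid W,S=1$ or $Y_{d,S_{d'}}\perp\!\!\!\perp D\mid W,S=1$.
- *$S$ is a descendant of an observed mediator $M$ but is not a mediator, and $T=\{D,M\}$.*
  - (ignorability) $Y_{d,m}\perp\!\!\!\perp D\mid Z,S=1$ and $Y_{d,m}\perp\!\!\!\perp M\mid D,Z,S=1$.
  - (identification) $p(Y_{d,m}\mid S=1)=\sum_z p(Y\mid d,m,z,S=1)\,p(z\mid S=1)$.
  - (non-ignorability) For no set $W$ of observed variables other than $D$ does the graph imply $Y_d\perp\!\!\!\perp D\mid W,S=1$ or $Y_{d,M_{d'}}\perp\!\!\!\perp D\mid W,S=1$.

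All the ignorability and identification claims follow from one statement, Theorem A.1: for any intervention set, ISAC implies

$$Y_t\perp\!\!\!\perp T\mid Z,S.$$

Theorem A.2 gives the non-ignorability claims. For these we use the convention, seen in RH's graphs, that each non-background variable has a background term of its own. This accounts for their proviso that $S$ not be a deterministic function of observed variables.

### 4.2 Connections to generalizability

RH also give a potential-outcome version of a result of Correa et al. (2018). It follows from the same lemmas (Theorem A.3).

**Generalization Results.** In the first case above, partition $Z$ into $Z_{\rm Ext}$ and $Z_{\rm Int}$. Suppose that every path from $S$ to $Y$ in $G^+$ that is open given $Z_{\rm Ext}$ ends in a causal path from $D$ to $Y$. Then $Y_d\perp\!\!\!\perp S\mid Z_{\rm Ext}$ and

$$p(Y_d)=\sum_z p(Y\mid d,z,S=1)\,p(z_{\rm Int}\mid z_{\rm Ext},S=1)\,p(z_{\rm Ext}).$$

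### 4.3 Sample selection based on a mediator

Two points in the mediator cases need to be read precisely. In both we follow RH's appendix. Below, $\oplus$ is addition modulo 2.

First, non-ignorability means that the independence fails in some model with the given graph, as in RH's Lemmas B.12 and B.20. It cannot fail in every model. If $Y=S\oplus U_Y$ with $U_Y$ a fair bit, then $Y_d$ is independent of $(D,S)$ even when $D\to S\to Y$.

Second, the exemption in ISAC applies only to a mediator that is held fixed, as in RH's Lemma B.13. To see why, take $D\to M_i\to Y$ and $M_i\to S$ for $i=1,2$. If paths through either mediator were exempt, $Z=\emptyset$ would qualify. Now let $S=Y=M_2=D\oplus U_{M_2}$, with $D$ and $U_{M_2}$ fair bits. On $S=1$ we get $Y_{d,m_1}=d\oplus1\oplus D$, which depends on $D$.

## 5 Discussion

### 5.1 Connections to existing work

The closest earlier proof is that of Shpitser et al. (2010, Theorem 4), who derive ignorability from their adjustment criterion using twin networks. One can apply that criterion to the covariates together with the selection indicator, as Lin and Liu (2026, Proposition 1) do for complete-case analysis. This shortens the presentation of the first case, but the twin-network argument remains inside the cited theorem. The argument here replaces it.

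Molina et al. (2014) and Richardson and Robins (2013) give short proofs of the back-door theorem without twin networks. That theorem excludes descendants of treatment from the adjustment set, and its proofs rely on the soundness of d-separation. Mathur and Shpitser (2025) apply single-world intervention graphs to selection bias. Perković et al. (2018) allow descendants of treatment, but their result concerns interventional densities. It does not address the joint law of a potential outcome and an actual post-treatment variable, which is needed here.

Several of our ingredients are known. Pearl (2009, Section 11.3.2) represents potential outcomes by the background variables that reach $Y$ while avoiding treatment, and Lemma A.2 is a version of this observation. The steps in Definition A.1 adapt the edge-deletion test for d-separation in Darwiche (2009, Chapter 4). Lemma A.1 is in substance a case of the soundness of d-separation (Verma and Pearl, 1988). We prove it by an argument familiar from communication complexity: independent inputs remain independent given the transcript of a protocol (see Kushilevitz and Nisan, 1997). Garrabrant et al. (2024) develop a general account of independence through disjoint sets of background variables.

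Our contribution is to connect these ideas to ISAC in Lemma A.3, which handles post-treatment conditioning and both mediator cases together. We also give a direct proof of non-ignorability. RH infer it from an open path by citing the soundness of d-separation, which only leads from separation to independence. Theorem A.2 supplies the model needed for this inference.

### 5.2 Lessons

- The role of selection matters only through the choice of $T$.
- Theorem A.1 allows several mediators. In particular, $T=\{D,M,S\}$ covers selection that is both a mediator and a descendant of one. RH anticipate such a result after their Theorem B.3 but do not prove it.
- The background terms drawn in $G^+$ are needed at one point in the proof of ignorability: the final detour in Lemma A.3.

## A Technical Appendix

We give two definitions, then three lemmas, then the theorems. Throughout, $C$ is the set of nodes on which we condition, and $Y\notin C$.

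### A.1 Definitions

**Definition A.1 (Steps).** Let $A\to B$ be an arrow of $G$ with $A\notin C$. We may always *step up* from $B$ to $A$. We may *step down* from $A$ to $B$ if $B\in\mathrm{an}(C)$. Let $K(X)$ be the set of nodes reachable from a node $X$ in zero or more steps.

**Definition A.2 (Inputs).** Given an intervention set $T$, an *input path* is a causal path from a background variable to $Y$ with no node in $C\cup T$. Its first node is an *input*. Let $I$ be the set of inputs.

### A.2 Lemmas

**Lemma A.1.** *For every node $X$, we have $K(X)\perp\!\!\!\perp U\setminus K(X)\mid C$.*

*Proof.* Write $K=K(X)$, $U'=U\cap K$ and $U''=U\setminus K$. For a node $V$, let $U(V)$ be the set of background variables that have a causal path to $V$, possibly of length zero, using no arrow out of a member of $C$. Substitute the structural equations backward from $V$, stopping at members of $C$. This writes $V$ as a function of $U(V)$ and of members of $C$ that are proper ancestors of $V$.

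If $V\in K$, then $U(V)\subseteq U'$, since we can step up these paths. If $V\in C\setminus K$, then $U(V)\subseteq U''$, since otherwise we could step down one of them from $K$ to $V$.

List $C$ with ancestors before descendants. Each member is then a function of the earlier members and just one of $U',U''$. Starting from $U'\perp\!\!\!\perp U''$ and applying (1) once for each member gives $U'\perp\!\!\!\perp U''\mid C$. Every node of $K$ is a function of $(U',C)$, so the lemma follows. □

**Lemma A.2.** *If $C\setminus T$ contains no mediator, then $Y_t=g(t,I,C)$ for a measurable function $g$.*

*Proof.* In the model with $T$ set to $t$, substitute backward from $Y$, stopping at members of $C\cup T$. The background variables reached outside $C$ are inputs, and members of $T$ take the values $t$. Any member of $C\setminus T$ that is reached is an ancestor of $Y$ but not a mediator. It is therefore not a descendant of $D$, nor of any other member of $T$, so it keeps its actual value. □

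**Lemma A.3.** *Suppose that $Z$ satisfies ISAC for $T$, and let $C=Z\cup\{S\}$. Then $K(D)$ contains $T$ and contains no input.*

*Proof.* A causal path from $D$ to a mediator in $T$ lies in $\mathrm{an}(S)$. It avoids $Z$ by condition 1, and by acyclicity it can contain $S$ only as its last node. It is thus a sequence of down steps, and $T\subseteq K(D)$.

Suppose that an input path $\rho$ meets $K(D)$. Let $\pi$ be a shortest sequence of steps from $D$ to a node of $\rho$, and call that node $V$. Then $\pi$ repeats no node and meets $\rho$ only at $V$. Following $\pi$ to $V$ and then $\rho$ to $Y$ gives a path $\omega$ in $G$. No arrow of $\omega$ leaves a member of $C$, so its non-colliders are outside $C$. Each collider is entered by a down step of $\pi$, so it is in $\mathrm{an}(C)$. All nodes of $\omega$ are drawn in $G^+$, because an undrawn node has only one neighbor in $G$.

Replace each collider $A\to B\leftarrow A'$ with $B\in\mathrm{an}(S)$ by the bridge $A\sim A'$. Colliders are never adjacent, so these replacements do not interfere, and they create no new colliders. The resulting path $\omega^+$ avoids $S$, which could occur on $\omega$ only as a collider. Its remaining colliders are in $\mathrm{an}(Z)$, so it is open given $Z$.

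By condition 2, $\omega^+$ ends in a causal path from a member of $T$. Since $\rho$ avoids $T$, that causal path starts before $V$. Hence $V$ is a descendant of $D$ on a causal path to $Y$, and the last step of $\pi$ is a down step $P\to V$. Thus $V\in\mathrm{an}(C)$, and condition 1 forces $V\in\mathrm{an}(S)$.

As $V$ has a parent, it is not the first node of $\rho$. Let $Q$ be its predecessor on $\rho$. Then $Q$ is outside $C$ and is not on $\omega$. It is drawn, being a parent of a descendant of $D$ other than $S$. We may therefore replace $P\to V$ in $\omega^+$ by the detour

$$P\sim Q\to V.$$

The new path is still open given $Z$ and still avoids $S$. But its longest final causal segment starts at $Q$ and lies within $\rho$, so it contains no member of $T$. This contradicts condition 2. □

*Remark.* The proof also applies if a latent variable with many children is drawn as a separate common cause for each pair of them. Where it occurs on $\omega$, use the common cause of its two neighbors. Where it occurs as $Q$, use any of these common causes that points to $V$.

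### A.3 Theorems

**Theorem A.1.** *If $Z$ satisfies ISAC for an intervention set $T$, then in every model with graph $G$ we have $Y_t\perp\!\!\!\perp T\mid Z,S$. Under positivity,*

$$p(Y_t\mid S=1)=\sum_z p(Y\mid T=t,z,S=1)\,p(z\mid S=1).$$

*Proof.* Take $C=Z\cup\{S\}$. Lemmas A.1 and A.3 give $I\perp\!\!\!\perp T\mid C$. By condition 1 and Definition 1, $C\setminus T$ contains no mediator. Lemma A.2 then gives $Y_t\perp\!\!\!\perp T\mid C$. Since $Y=Y_t$ when $T=t$,

$$p(Y_t\mid z,S=1)=p(Y_t\mid T=t,z,S=1)=p(Y\mid T=t,z,S=1).$$

(For continuous $T$, the left side is a version of the right side because $Y=g(T,I,C)$ and $I\perp\!\!\!\perp T\mid C$.) Averaging over $p(z\mid S=1)$ gives the formula. □

The choices $T=\{D\}$, $T=\{D,S\}$ with $t=(d,1)$, and $T=\{D,M\}$ give the ignorability and identification claims of Section 4.1. In the last case, $Y_{d,m}\perp\!\!\!\perp(D,M)\mid Z,S$ yields the first independence by dropping $M$ and the second by (1).

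**Theorem A.2.** *Suppose that $M\in\mathrm{an}(S)$ is a mediator, possibly $S$ itself, and that each non-background node $V$ has its own background parent $U_V$. There is a model with graph $G$ and binary non-background variables in which*

$$Y_d\not\perp\!\!\!\perp D\mid W,S=1\qquad\text{and}\qquad Y_{d,M_{d'}}\not\perp\!\!\!\perp D\mid W,S=1$$

*for all $d,d'\in\{0,1\}$ and all sets $W$ of non-background variables other than $D$. In this model every structural function depends on each of its arguments, and every joint value of the non-background variables has positive probability.*

*Proof.* Since $Y_d=Y_{d,M_d}$, it suffices to treat $Y^*=Y_{d,M_{d'}}$. Fix a causal path from $D$ to $Y$ through $M$, and let $A$ be its second node. Take independent fair bits $B_V$, one for each non-background node, and set

$$D=B_D,\qquad A=D\oplus B_A.$$

Let each later node on the path copy its predecessor. Let every other descendant of $A$ copy a parent that is $A$ or a descendant of $A$. Set the remaining non-background nodes to zero.

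Then $S=A$. Given $S=1$, the treatment is still a fair bit, every other non-background variable is constant, and

$$Y^*=M_{d'}=d'\oplus B_A=d'\oplus1\oplus D.$$

Thus, for each $W$ and its constant value $w$, we have $\operatorname{Cov}(Y^*,D\mid W=w,S=1)=\pm\tfrac14$.

To obtain the last two properties, let $U_V=(B_V,E_V)$, where the $E_V$ are further independent bits equal to one with probability $\varepsilon>0$. Let any other background variables be fair bits. When $E_V=0$, keep the rule above for $V$. When $E_V=1$, let $V$ be the sum modulo 2 of $B_V$ and all parents of $V$ other than $U_V$. Every argument now matters, and every joint value can occur when all $E_V=1$.

When all $E_V=0$, the two models agree on all the actual and counterfactual variables considered. As $\varepsilon\to0$, the finitely many covariances therefore tend to $\pm\tfrac14$. For small $\varepsilon$ they are all nonzero. □

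**Theorem A.3.** *The Generalization Results of Section 4.2 hold.*

*Proof.* Take $T=\{D\}$ and $C=Z_{\rm Ext}$, which contains no mediator by condition 1. By Lemmas A.1 and A.2, $Y_d\perp\!\!\!\perp S\mid Z_{\rm Ext}$ follows if $K(S)$ contains no input.

Suppose that an input path $\rho$ meets $K(S)$. Construct $\pi$, $V$ and $\omega$ as in Lemma A.3, starting from $S$ in place of $D$. Then $\omega$ is a path from $S$ to $Y$ that is open given $Z_{\rm Ext}$, so it ends in a causal path from $D$. Since $\rho$ avoids $D$, the node $V$ lies on that causal path after $D$ and is entered by a down step. Hence $V\in\mathrm{an}(Z_{\rm Ext})$, contrary to condition 1.

It follows that $p(Y_d)=\sum_{z_{\rm Ext}}p(Y_d\mid z_{\rm Ext},S=1)\,p(z_{\rm Ext})$. Expand the first factor over $z_{\rm Int}$, and substitute $p(Y_d\mid z,S=1)=p(Y\mid d,z,S=1)$ from the proof of Theorem A.1. □
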